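# GENERIC ROTATIONS: $\mathrm{PNC}^1$-COMPLETE STATE TRACKING IN ONE HEAD AT POLYNOMIAL PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A CARACAL head tracks every finite subgroup of $\mathrm{SO}(3)$ and therefore solves an $\mathrm{NC}^1$-complete problem. Finite subgroups require exactly tuned rotations, however, and $\mathrm{NC}^1$ may fall short of $\mathrm{PNC}^1$, the known ceiling for rational linear RNNs of any fixed depth. We show that one head with three state coordinates and two tokens reaches this ceiling, for almost every choice of rotations. More precisely, we classify all rotation heads with writes switched off and a linear sign readout. In the nonuniform setting, the language of such a head is in $\mathrm{TC}^0$ if its rotations generate a solvable group, $\mathrm{NC}^1$-complete if they generate $A_5$, and $\mathrm{PNC}^1$-complete in every other case. When the query is perpendicular to the initial state, the $\mathrm{PNC}^1$ reduction is DLOGTIME-uniform, and a single reduction serves an open set of rotations. Its length-$T$ instances can be evaluated with $O(T^\theta)$ mantissa bits for any fixed $\theta>0$, compared with $O(\log T)$ for finite groups. The proof combines integer arithmetic on tiny rotations with a fixed word substitution that corrects unknown errors in the rotations quadratically.

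## 1 INTRODUCTION

The transitions of a state-space model (SSM) determine which states it can track. Diagonal models of fixed depth and logarithmic precision stay within $\mathrm{TC}^0$ (Merrill et al., 2024). CARACAL uses damped three-dimensional rotations instead (Anonymous, 2026). Its main expressivity result, Theorem 4 of that paper, states that a nine-coordinate head tracks any finite subgroup of $\mathrm{SO}(3)$ at logarithmic precision. We call this the *finite-group theorem*. Applied to the icosahedral group $A_5$, it gives $\mathrm{NC}^1$-hardness (Barrington, 1989).

That theorem leaves two gaps. First, rotations generating a finite group have measure zero, so it does not describe a generic head. Second, linear RNNs can solve problems that are not known to lie in $\mathrm{NC}^1$. Merrill et al. (2026) place all rational linear RNNs in the arithmetic class $\mathrm{PNC}^1$ and attain this bound with multilayer DeltaNet and RWKV-7 networks that multiply integer matrices. A rotation head appears much weaker, since its normalized state is a point on a sphere and its transitions never expand distances. This raises the question:

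> Can a single rotation head solve the hardest problems available to linear RNNs, and can it do so without exactly tuned rotations?

It can, given polynomial precision. All our heads have their writes switched off, as in the finite-group theorem. Our contributions are:

- **$\mathrm{PNC}^1$-hardness from three coordinates.** Every head whose rotations generate a dense subgroup, and whose query is perpendicular to its initial state, is $\mathrm{PNC}^1$-hard under uniform projections. The same projection works for all nearby rotations, at precision $O(T^\theta)$ (Theorem 4). In particular, the $A_5$ head of the finite-group theorem becomes $\mathrm{PNC}^1$-hard when any one new rotation is added (Corollary 6).
- **A classification of all rotation heads.** For arbitrary real parameters, the generated group alone determines whether the language is in $\mathrm{TC}^0$, $\mathrm{NC}^1$-complete, or $\mathrm{PNC}^1$-complete, with nonuniform circuits and reductions (Theorem 5). With at least two tokens, the last case has full measure.
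- **Self-calibrating words.** A fixed substitution turns approximately known rotations into a standard pair, up to a small change of basis. It reaches error $\varepsilon$ at length $\mathrm{polylog}(1/\varepsilon)$ and uses no inverses (Proposition 3). Finite-group tracking at logarithmic precision therefore extends to open sets of rotations, with polylogarithmically many tokens per group element (Corollary 7).

## 2 RELATED WORK

**Finite-group tracking.** The finite-group theorem builds on Grazzi et al. (2025) and Siems et al. (2025). Ablayev et al. (2002) had used the icosahedral group to simulate $\mathrm{NC}^1$ with one qubit. Recent work characterizes the finite groups tracked by diagonal stacks (Shakerinava et al., 2026) and by continuous stacks with prescribed block sizes (Rochau, 2027); see also Shikder et al. (2026). The languages in these results are regular and hence in $\mathrm{NC}^1$. Our hard languages come from infinite rotation groups.

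**Arithmetic with small matrices.** Products of $3\times3$ matrices evaluate arithmetic formulas (Ben-Or & Cleve, 1992), which yields the complete problem we use (Caussinus et al., 1998). The networks of Merrill et al. (2026) read this problem directly. We use a polynomially longer encoding, but only one head with scaled orthogonal transitions. Width-two algebraic branching programs cannot evaluate all formulas exactly (Allender & Wang, 2016), although they can do so approximately (Bringmann et al., 2018). We borrow the idea of storing a value in the leading term of a small perturbation. Our setting additionally requires a compact group and a fixed finite alphabet.

**Correcting rotations.** Commutators of small rotations drive the Solovay–Kitaev theorem (Dawson & Nielsen, 2006), and composite pulses cancel systematic errors of a prescribed form (Brown et al., 2004). The closest precedent for Proposition 3 is the inverse-free compiler of Bouland & Giurgică-Tiron (2021). Following Sardharwalla et al. (2016), it cancels first-order errors by averaging over Pauli rotations, an idea we use in Step 1 of Appendix A.2. That compiler chooses its words from accurate descriptions of the gates. Our words are the same throughout a fixed neighborhood of the gates, at every target accuracy.

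## 3 BACKGROUND

**Rotation heads.** Fix a finite alphabet $\Sigma$. A *rotation head* consists of rotations $R_\sigma\in\mathrm{SO}(3)$ and damping factors $\alpha_\sigma>0$ for $\sigma\in\Sigma$, together with unit vectors $s,c\in\mathbb R^3$. It computes

$$x_0=s,\qquad x_t=\alpha_{\sigma_t}R_{\sigma_t}x_{t-1},\tag{1}$$

and accepts when $c^{\mathsf T}x_T>0$. We write words in product order, $w=\sigma_T\cdots\sigma_1$, and set $R(w)=R_{\sigma_T}\cdots R_{\sigma_1}$. Damping does not affect signs, so the language of the head is

$$L=\{w: c^{\mathsf T}R(w)s>0\}.$$

We call $c^{\mathsf T}R(w)s$ the *score*. The group generated by the $R_\sigma$ is denoted $\Gamma$.

A CARACAL head with one state triple per channel, zero writes, and constant query $C$ computes $S_t=\alpha_{\sigma_t}S_{t-1}R_{\sigma_t}^{\mathsf T}$ and $y_t=S_tC$. With one channel this is Eq. (1). With several channels, a linear readout $z^{\mathsf T}y_T$ gives Eq. (1) with $c=C$ and $s$ a positive multiple of $S_0^{\mathsf T}z$. The layer can select any finite table of rotations, and its normalization and gate can be set to preserve signs (Anonymous, 2026, Appendix B.4).

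For a faithful representation $\varrho:G\to\mathrm{SO}(3)$, the head of the finite-group theorem has $S_0=I$ and $\alpha=3/4$. Its classifier rows are the unit vectors $v_g=\varrho(g)^{\mathsf T}C$, where $C$ is chosen to make them distinct.

**Precision.** We use the relative-rounding model of that theorem. With $b$ mantissa bits, each update has relative error $\xi=O(2^{-b})$ in norm. After damping is divided out, the error at time $T$ is at most $(1+\xi)^T-1$. A score of magnitude at least $\mu$ therefore keeps its sign when

$$b\ge\log_2(T/\mu)+O(1).\tag{2}$$

**Circuit classes.** A language is in $\mathrm{PNC}^1$ if membership is positivity of a polynomial-size, logarithmic-depth arithmetic circuit with binary gates $+,\times$ and constants $0,\pm1$. We have $\mathrm{TC}^0\subseteq\mathrm{NC}^1\subseteq\mathrm{PNC}^1$, and neither inclusion is known to be strict. A *projection* is a polynomial-length reduction in which each output symbol depends on at most one input symbol. It is *uniform* if its length and any requested output symbol can be computed in deterministic logarithmic time (DLOGTIME).

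For a sequence $Z=(Z_1,\dots,Z_n)$ of matrices in $\{-1,0,1\}^{3\times3}$, put

$$f(Z)=(Z_1\cdots Z_n)_{11}.$$

Deciding whether $f(Z)>0$ is complete for uniform $\mathrm{PNC}^1$ under first-order reductions, and for nonuniform $\mathrm{PNC}^1$ under projections (Ben-Or & Cleve, 1992; Caussinus et al., 1998). After padding with identities, we assume $n=2^h$ with $h\ge1$.

**Rotation groups.** Let $[u]_\times v=u\times v$, let $\operatorname{Rot}(u)=\exp([u]_\times)$, and let $[U,V]=UVU^{-1}V^{-1}$. Matrix norms are operator norms. The following classification is classical; see Olive (2019).

**Proposition 1** (Closed subgroups)**.** *A proper closed subgroup of $\mathrm{SO}(3)$ either preserves a line or is the rotation group of a regular tetrahedron, octahedron, or icosahedron. Among these, only the icosahedral group $A_5$ is nonsolvable.*

Thus $\Gamma$ is solvable, isomorphic to $A_5$, or dense. For almost every pair of rotations, the first has infinite order and the second does not preserve its axis. Almost every head with at least two tokens therefore has dense $\Gamma$.

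## 4 THE POWER OF ONE HEAD

We first perform arithmetic with one convenient pair of rotations (Section 4.1). We then show that every dense set of rotations can synthesize this pair (Section 4.2). Together these steps give the expressivity results (Section 4.3).

### 4.1 Integer arithmetic on small rotations

The *standard pair* consists of an eighth-turn and a quarter-turn:

$$A=\operatorname{Rot}(\tfrac\pi4e_3),\qquad B=\operatorname{Rot}(\tfrac\pi2e_1).$$

It generates a group $\Gamma_0$, known in quantum computing as Clifford+T. This group preserves no line and has an element of order eight, so it is dense. It contains

$$X=B^2=\operatorname{diag}(1,-1,-1),\qquad P=A^2B:\ e_1\mapsto e_2\mapsto e_3\mapsto e_1 .$$

Words over $\{\mathsf a,\mathsf b\}$ are evaluated at $(A,B)$ unless stated otherwise. Both generators have finite order, so these words represent all of $\Gamma_0$. The identity words $\mathsf b^4$ and $(\mathsf a^2\mathsf b)^3$ have coprime lengths. Any word can therefore be lengthened by any sufficiently large amount without changing its value.

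We represent an integer $x$ by a rotation close to $\operatorname{Rot}(\varepsilon xe_1)$. Composing two such rotations adds the integers. Moving their axes to $e_2,e_3$ and taking a commutator multiplies the integers, because $e_2\times e_3=e_1$.

**Proposition 2** (Arithmetic)**.** *There is a uniform projection $Z\mapsto u(Z)\in\{\mathsf a,\mathsf b\}^*$ whose value $U(Z)$ satisfies*

$$\big\|U(Z)-I-\varepsilon\,(2f(Z)-1)[e_1]_\times\big\|\le\varepsilon/3.\tag{3}$$

*Here $\varepsilon$ depends only on $n$, and $\varepsilon\ge2^{-O(n^3)}$.*

Appendix A.1 constructs the small rotations and bounds the accumulated error.

### 4.2 Self-calibration without inverses

A generic head contains neither the standard pair nor the inverses of its own rotations. Moreover, the signal in Eq. (3) is exponentially small, so a fixed approximation to $(A,B)$ cannot be used as it stands. The next result makes such an approximation improve itself.

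**Proposition 3** (Self-calibration)**.** *There is a substitution $\varphi:\{\mathsf a,\mathsf b\}\to\{\mathsf a,\mathsf b\}^{\lambda}$, with $\lambda\ge2$ a power of two, that has the following property. Let $(R_\sigma)$ generate a dense subgroup, let $Q\in\mathrm{SO}(3)$, and let $\kappa>0$. Then there are a block code $\iota:\{\mathsf a,\mathsf b\}\to\Sigma^\ell$ and an open neighborhood $\mathcal U\subset\mathrm{SO}(3)^\Sigma$ of $(R_\sigma)$ such that, for every $(R'_\sigma)\in\mathcal U$ and $k\ge0$, some rotation $Q_k$ satisfies $\|Q_k-Q\|\le\kappa$ and*

$$\|R'(\iota\varphi^k(\mathsf a))-Q_kAQ_k^{-1}\|\le2^{-2^k},\qquad\|R'(\iota\varphi^k(\mathsf b))-Q_kBQ_k^{-1}\|\le2^{-2^k}.\tag{4}$$

The words have length $\ell\lambda^k$ and do not depend on $(R'_\sigma)$.

Up to a change of basis, a pair near $(A,B)$ has three error parameters: one for each rotation angle and one for the angle between the axes. The words $\mathsf a^8$, $\mathsf b^4$, and $(\mathsf b^2\mathsf a^4)^2$ expose these errors, multiplied by $8$, $4$, and $4$. To cancel them we must divide a small rotation by two. This is possible to first order because $\tfrac12I$ is an integer combination of elements of $\Gamma_0$. Appendix A.2 gives the proof.

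### 4.3 State-tracking expressivity

**Theorem 4** (Uniform hardness on an open set)**.** *Let $(R_\sigma)$ generate a dense subgroup of $\mathrm{SO}(3)$, let $c,s$ be perpendicular unit vectors, and fix $0<\theta\le1$. There are an open neighborhood $\mathcal U$ of $(R_\sigma)$ and a uniform projection $Z\mapsto w(Z)$ such that every head with rotations in $\mathcal U$, initial state $s$, query $c$, and arbitrary positive damping factors satisfies*

$$w(Z)\in L\iff f(Z)>0.$$

*Each such head is therefore $\mathrm{PNC}^1$-hard. Under relative rounding, $O(T^\theta)$ mantissa bits suffice on the words $w(Z)$ of length $T$.*

Nonuniform reductions remove the condition on $c$ and $s$. A matching upper bound holds even for noncomputable parameters.

**Theorem 5** (Classification)**.** *Consider any rotation head, with arbitrary real parameters and exact arithmetic. With nonuniform circuits and projections:*

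*(i) If $\Gamma$ is solvable, then $L\in\mathrm{TC}^0$.*

*(ii) If $\Gamma\cong A_5$, then $L$ is $\mathrm{NC}^1$-complete.*

*(iii) In every other case, $L$ is $\mathrm{PNC}^1$-complete.*

*If $|\Sigma|\ge2$, case (iii) holds for almost every choice of rotations.*

Three concrete heads relate these theorems to earlier constructions.

**Corollary 6.**

*(i) Extend the $A_5$ head of the finite-group theorem by one token carrying any rotation outside $\varrho(A_5)$. The head still tracks $A_5$ on the original tokens. For any fixed $g\ne g^{-1}$, deciding whether its unchanged classifier ranks $g$ above $g^{-1}$ is $\mathrm{PNC}^1$-hard under first-order reductions.*

*(ii) The three-coordinate head with $s=e_1$, $c=e_2$, damping $3/4$, and the two rotations*

$$\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\qquad\frac15\begin{pmatrix}-3&4&0\\4&3&0\\0&0&-5\end{pmatrix}$$

*recognizes a language complete for uniform $\mathrm{PNC}^1$ under first-order reductions.*

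*(iii) The conclusion of (ii) also holds if the rotations are replaced by the three reflections $I-2kk^{\mathsf T}/\|k\|^2$ with $k=(1,0,0),(1,2,0),(0,1,1)$.*

Part (iii) concerns DeltaNet transitions with eigenvalue $-1$ (Grazzi et al., 2025), started from a nonzero state. It shows that one layer with one Householder factor per token already attains $\mathrm{PNC}^1$-completeness. Unless nonuniform $\mathrm{TC}^0$ and $\mathrm{PNC}^1$ coincide, part (ii) is optimal in both dimension and alphabet size among write-free heads with scaled orthogonal transitions. Indeed, one token gives a unary language, and $\mathrm O(2)$ embeds in $\mathrm{SO}(3)$ as a solvable group.

Self-calibration also removes the need for tuned rotations in the finite-group theorem.

**Corollary 7.** *Let $G$ be a finite group with a faithful representation in $\mathrm{SO}(3)$, and let $(R_\sigma)$ generate a dense subgroup. There is an open neighborhood $\mathcal U$ of $(R_\sigma)$ such that, for every $T\ge2$, the elements of $G$ have codewords of a common length $\mathrm{polylog}(T)$ with the following property. With any rotations in $\mathcal U$, the nine-coordinate head and classifier of the finite-group theorem return $g_t\cdots g_1$ after the codewords of $g_1,\dots,g_t$, for all $t\le T$. Under relative rounding, $O(\log T)$ bits suffice.*

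The neighborhood is independent of $T$. The axes and angles can thus be specified with a constant number of bits, provided that each token applies the same rotation at every occurrence. Appendices A.3–A.5 prove these results.

## 5 DISCUSSION AND CONCLUSION

A generic rotation head solves problems complete for the class that bounds rational linear RNNs of every fixed depth and width. Among nonsolvable rotation groups, the icosahedral group is the only one that fails to do so, assuming $\mathrm{NC}^1\ne\mathrm{PNC}^1$. The rotations need no fine tuning, because the input word can correct their systematic errors.

The step from $\mathrm{NC}^1$ to $\mathrm{PNC}^1$ has costs. Our reduction has a large polynomial length overhead and uses precision $O(T^\theta)$, so we do not claim $\mathrm{PNC}^1$-hardness at logarithmic precision. Whether the two classes differ is open; $\mathrm{PNC}^1$ has Boolean circuits of depth $O(\log n\log^*n)$ (Jung, 1985). The results concern expressivity and make no claim about training. Classifying heads with nonzero writes remains open.

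## A PROOFS AND DERIVATIONS

We use three standard facts.

1. For every rotation $Q$, we have $Q\operatorname{Rot}(u)Q^{-1}=\operatorname{Rot}(Qu)$.
2. Replacing factors in a product of rotations by other rotations changes the product by at most the sum of the individual changes.
3. By the Solovay–Kitaev theorem, every rotation is within $\varepsilon\le1/2$ of a word in $A,B$ of length $O(\log^4(1/\varepsilon))$, uniformly in the target (Dawson & Nielsen, 2006). The theorem applies because $A^{-1}=A^7$ and $B^{-1}=B^3$.

### A.1 Arithmetic

There are constants $K\ge1$ and $0<r_0\le1$ such that, whenever $\|u\|,\|v\|\le r_0$,

$$\operatorname{Rot}(u)\operatorname{Rot}(v)=\operatorname{Rot}(u+v+\rho),\qquad\|\rho\|\le K\|u\|\|v\|,\tag{5}$$

$$[\operatorname{Rot}(u),\operatorname{Rot}(v)]=\operatorname{Rot}(u\times v+\rho'),\qquad\|\rho'\|\le K\|u\|\|v\|(\|u\|+\|v\|).\tag{6}$$

These follow from the Baker–Campbell–Hausdorff expansion. Both remainders are analytic near zero and vanish when $u=0$ or $v=0$, and $\rho'$ has no quadratic term.

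Call $U$ an *$(x,\varepsilon,\eta)$-code* if

$$U=\operatorname{Rot}\big(\varepsilon(xe_1+r)\big),\qquad\|r\|\le\eta,\qquad0<\varepsilon\le\eta.$$

We refer to $\varepsilon$ as the scale and to $\eta$ as the error. Increasing $\eta$ preserves the property. Define

$$U*V=[PUP^{-1},P^{-1}VP].$$

**Lemma 8.** *Let $M\ge1$, $2M\eta\le r_0$, and $\Lambda=19KM^3$. Let $U$ be an $(x,\varepsilon,\eta)$-code and $V$ a $(y,\varepsilon,\eta)$-code, with $|x|,|y|\le M$. Then $U^{-1}$ is a $(-x,\varepsilon,\eta)$-code, $UV$ is an $(x+y,\varepsilon,\Lambda\eta)$-code, and $U*V$ is an $(xy,\varepsilon^2,\Lambda\eta)$-code.*

*Proof.* The first claim is immediate. Both rotation vectors have norm at most $2M\varepsilon\le r_0$. By Eq. (5), the error of $UV$ is at most $2\eta+4KM^2\varepsilon\le\Lambda\eta$.

For $U*V$, the conjugated vectors are $\varepsilon(xe_2+r)$ and $\varepsilon(ye_3+r')$ with $\|r\|,\|r'\|\le\eta$. Their cross product divided by $\varepsilon^2$ is within $2M\eta+\eta^2\le3M\eta$ of $xye_1$. The remainder in Eq. (6), divided by $\varepsilon^2$, is at most $16KM^3\varepsilon$. These two errors sum to at most $\Lambda\eta$. □

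**Lemma 9.** *There is $G_0\in\Gamma_0$ such that the recursion*

$$G_{k+1}=(G_k*G_k)\,X\,(G_k*G_k)\,X\tag{7}$$

*makes $G_k$ a $(1,\varepsilon_k,2^{-2^k})$-code with $\varepsilon_k\ge\varepsilon_0^{2^k}$.*

*Proof.* Set $\varepsilon_0=\eta_0=\min\{r_0/2,1/(38K)\}$. The $(1,\varepsilon_0,\eta_0)$-codes contain a nonempty open set, so density provides $G_0$. Put $\eta_{k+1}=3K\eta_k^2$. This sequence decreases, and

$$\eta_k\le3K\eta_k=(3K\eta_0)^{2^k}\le2^{-2^k}.$$

Suppose $G_k$ is a $(1,\varepsilon_k,\eta_k)$-code. Lemma 8 with $M=1$ gives $G_k*G_k=\operatorname{Rot}(v)$, where $v=\varepsilon_k^2(e_1+r)$ and $\|r\|\le1/2$. Since $v+Xv=2v_1e_1$, Eq. (5) gives

$$G_{k+1}=\operatorname{Rot}(v)\operatorname{Rot}(Xv)=\operatorname{Rot}(2v_1e_1+\rho),\qquad\|\rho\|\le\tfrac94K\varepsilon_k^4.$$

Set $\varepsilon_{k+1}=2v_1\in[\varepsilon_k^2,3\varepsilon_k^2]$. Both $\varepsilon_{k+1}$ and $\|\rho\|/\varepsilon_{k+1}$ are at most $\eta_{k+1}$, which completes the induction. □

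*Proof of Proposition 2.* Take $k=2h+k_0$, with the constant $k_0$ chosen below. For each dyadic interval $J\subseteq\{1,\dots,n\}$, with left and right halves $J',J''$, define

$$U^{\{t\}}_{ij}=G_k^{(Z_t)_{ij}},\qquad U^J_{ij}=\prod_{r=1}^3\big(U^{J'}_{ir}*U^{J''}_{rj}\big).\tag{8}$$

Also put $O_0=G_k$ and $O_{m+1}=O_m*O_m$. The required rotation is

$$U(Z)=\big(U^{\{1,\dots,n\}}_{11}\big)^2\,O_h^{-1}.$$

**Error.** A product of $m$ input matrices has entries of magnitude at most $3^{m-1}$, and the partial sums defining those entries obey the same bound. Every integer in the computation is thus bounded by $M=3^n$. Each level of Eq. (8) uses three successive operations from Lemma 8, and the final step uses two. Set

$$\eta=\Lambda^{3h+2}\,2^{-2^k}.$$

We have $\log(\Lambda^{3h+2})=O(nh)$ and $2^k=2^{k_0}n^2$. A sufficiently large constant $k_0$ therefore gives $\eta\le r_0/(10M^2)$ for all $n$, so Lemma 8 applies at every step.

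By induction, when $|J|=2^m$, the rotation $U^J_{ij}$ encodes the $(i,j)$ entry of the product over $J$ at scale $\varepsilon_k^{2^m}$. The rotation $O_m$ encodes $1$ at the same scale. Hence $U(Z)$ is a $(2f(Z)-1,\varepsilon,\eta)$-code with

$$\varepsilon=\varepsilon_k^n\ge\varepsilon_0^{n2^k}=2^{-O(n^3)}.$$

Since $\|\operatorname{Rot}(v)-I-[v]_\times\|\le\|v\|^2/2$, the left side of Eq. (3) is at most

$$\varepsilon\eta+2M^2\varepsilon^2\le3M^2\eta\,\varepsilon\le\varepsilon/3.$$

**Uniformity.** View the recursions as expansion rules on symbols. The operation $*$ expands into $12$ symbols, so Eq. (8) uses $36$ and Eq. (7) uses $26$. Inverse symbols expand into the inverse words, and the constants $I,P^{\pm1},X$ expand into themselves. Pad every rule, and the expression for $U(Z)$, to length $64$ with copies of $I$.

After $h$ rounds, each nonconstant symbol is replaced by $G_k$, $G_k^{-1}$, or $I$, depending on at most one input entry. After $k$ further rounds, only $G_0^{\pm1},P^{\pm1},X,I$ remain. Replace these by fixed words over $\{\mathsf a,\mathsf b\}$ whose common length is a power of two. The result is $u(Z)$, whose length is a power of two with exponent linear in $h$.

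To compute one letter, read the bits of its position from the most significant end, six bits per round. The current symbol type lies in a finite set. The choices between $J'$ and $J''$ in the first $h$ rounds spell the index $t$ of the only matrix that must be consulted. This takes $O(\log n)$ time. □

### A.2 Self-calibration

The following lemma supplies blocks of equal length.

**Lemma 10.** *Given finitely many commutators in the closure $\overline\Gamma$ and any $\varepsilon>0$, there are words over $\Sigma$ of one common length that approximate them with error less than $\varepsilon$.*

*Proof.* A closed subsemigroup of a compact group is a group. Words without inverses therefore have dense values in $\overline\Gamma$. Write the targets as $[g_i,h_i]$, and choose words approximating $g_i,g_i^{-1},h_i,h_i^{-1}$ closely. Concatenate these groups of four words over all $i$. For target $j$, reorder only the $j$th group, to $g_j,h_j,g_j^{-1},h_j^{-1}$. The other groups approximately cancel, and the length does not depend on $j$. □

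*Proof of Proposition 3.* For $\delta\in\mathbb R^3$, define

$$A(\delta)=\operatorname{Rot}\big((\tfrac\pi4+\delta_1)e_3\big),\qquad B(\delta)=\operatorname{Rot}\big((\tfrac\pi2+\delta_2)(\cos\delta_3\,e_1+\sin\delta_3\,e_3)\big).$$

The value of a word $w\in\{\mathsf a,\mathsf b\}^*$ at this pair has the form

$$w(\delta)=\operatorname{Rot}\big(D_w\delta+O(\|\delta\|^2)\big)\,w(0)$$

for a unique $3\times3$ matrix $D_w$. Call $j(w)=(D_w,w(0))$ the *jet* of $w$. Jets multiply in the group $\mathbb R^{3\times3}\rtimes\mathrm{SO}(3)$, where

$$(D,g)(D',g')=(D+gD',gg'),\qquad(D,g)(D',I)(D,g)^{-1}=(gD',I).\tag{9}$$

Let $\mathcal J$ be the monoid of jets of words. We seek words of equal length with jets $(0,A)$ and $(0,B)$.

**Step 1: $\mathcal J$ is a group.** Put $Y=A^4=\operatorname{diag}(-1,-1,1)$. The four matrices in $\mathcal V=\{I,X,XY,Y\}$ are their own inverses and sum to zero.

Let $w(0)=I$, and set $w'=w\,\mathsf b^2\mathsf a^4\mathsf b^2\mathsf a^4$. Its jet has the form $(D,I)$, and every $v\in\mathcal V$ is the value of a prefix of $w'$. If $w'=pq$ with $p(0)=v$, then the cyclic shift $qp$ has jet $j(p)^{-1}j(w')j(p)=(vD,I)$. Concatenate four such shifts, one for each $v$, beginning with $w'$ itself. The result starts with $w$ and has jet $(0,I)$. Taking $w=\mathsf a^8$ and $w=\mathsf b^4$ shows that both generators have inverses in $\mathcal J$.

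Consequently, $\mathcal M=\{D:(D,I)\in\mathcal J\}$ is an additive group. By Eq. (9), it is a left module over the ring $\mathcal R$ of integer combinations of elements of $\Gamma_0$.

**Step 2: $\mathcal R$ contains every matrix over $\mathbb Z[1/2]$.** Write $E_{ij}=e_ie_j^{\mathsf T}$. We have $I+X=2E_{11}$, and multiplying on both sides by powers of $P$ gives every $2E_{ij}$.

Let $A_1=PAP^{-1}$ be the eighth-turn about $e_1$, and put $\tau=1/\sqrt2$. Applying $A,A_1,A$ in turn sends

$$e_1\mapsto(\tau,\tau,0)\mapsto(\tau,\tfrac12,\tfrac12)\mapsto(\tfrac12-\tfrac\tau2,\ \tfrac12+\tfrac\tau2,\ \tfrac12).$$

One more application of $A_1$ makes the second coordinate $\tau\cdot\tau/2=1/4$. Thus $g=(A_1A)^2$ has $g_{21}=1/4$, and

$$(2E_{12})\,g\,(2E_{11})=E_{11},\qquad(E_{11}AE_{11})^2=\tfrac12E_{11}.$$

Together with $P$, these matrices generate all matrices over $\mathbb Z[1/2]$.

**Step 3: first-order errors can be cancelled.** Directly from the definitions,

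$$j(\mathsf a^8)=(8E_{31},I),\qquad j(\mathsf b^4)=(4E_{12},I).$$

For the third relation, multiply the unit quaternions of $B(\delta)^2$ and $A(\delta)^4$. The product has scalar part

$$\sin\delta_2\sin2\delta_1-\cos\delta_2\cos2\delta_1\sin\delta_3=-\delta_3+O(\|\delta\|^2)$$

and vector part $-e_2+O(\|\delta\|)$. Its square is $-(1,-2\delta_3e_2)+O(\|\delta\|^2)$, which gives

$$j\big((\mathsf b^2\mathsf a^4)^2\big)=(-4E_{23},I).$$

These three matrices occupy different columns. By Step 2, $\mathcal M$ therefore contains every integer matrix.

Now $D_{\mathsf a}=E_{31}$. The identity $B(\delta)=\operatorname{Rot}(-\delta_3e_2)\operatorname{Rot}(\delta_2e_1)\,B\operatorname{Rot}(\delta_3e_2)$ gives $D_{\mathsf b}=E_{12}-E_{23}+E_{33}$. Both matrices are integral. Multiplying $j(\mathsf a)$ and $j(\mathsf b)$ on the left by $(-D_{\mathsf a},I)$ and $(-D_{\mathsf b},I)$, respectively, shows that $(0,A),(0,B)\in\mathcal J$.

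**Step 4: the lengths can be equalized.** Let $d$ be the greatest common divisor of the lengths of words with jet $(0,I)$. Two words with the same jet have congruent lengths modulo $d$, as one sees by appending a word for the inverse jet. Length therefore induces a homomorphism $\chi:\mathcal J\to\mathbb Z/d\mathbb Z$.

If $D\in\mathcal M$, then $D/4\in\mathcal M$ by Step 2. The four jets $(vD/4,I)$, for $v\in\mathcal V$, are conjugate in $\mathcal J$ and have trivial product. Hence $\chi(D,I)=4\chi(D/4,I)=0$. Applying this to $\mathsf b^4$ and $(\mathsf a^2\mathsf b)^3$ shows that $d$ divides both $4$ and $9$, so $d=1$.

The lengths of words with trivial jet are closed under addition, and so include all large integers. We can therefore choose words $\varphi(\mathsf a),\varphi(\mathsf b)$ with jets $(0,A),(0,B)$ and a common length $\lambda\ge2$ that is a power of two.

**Step 5: quadratic convergence.** Let $\Phi$ send a pair of rotations to the values of $\varphi(\mathsf a),\varphi(\mathsf b)$ at that pair. This map commutes with simultaneous conjugation. Measure the distance between pairs by the larger of the two distances.

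Suppose $(A',B')$ is within a small $\varepsilon$ of $(A,B)$. Its angles are within $O(\varepsilon)$ of $\pi/4,\pi/2$, and its oriented axes are within $O(\varepsilon)$ of $e_3,e_1$. Let the rotation $N$ send $e_3$ to the first axis and $e_1$ to the normalized component of the second axis perpendicular to the first. Then

$$(A',B')=N\big(A(\delta),B(\delta)\big)N^{-1},\qquad\|N-I\|+\|\delta\|=O(\varepsilon).$$

By the choice of jets, $\Phi(A',B')$ is within $O(\varepsilon^2)$ of $N(A,B)N^{-1}$.

Conjugation now gives constants $K',\varepsilon_*>0$ with the following property. If a pair is within $\varepsilon\le\varepsilon_*$ of $Q(A,B)Q^{-1}$, then its image under $\Phi$ is within $K'\varepsilon^2$ of $Q'(A,B)Q'^{-1}$, for some rotation $Q'$ with $\|Q'-Q\|\le K'\varepsilon$.

Fix $0<\varepsilon\le\min\{\varepsilon_*,\,1/2,\,1/(2K'),\,\kappa/(2K')\}$. After $k$ iterations, the error relative to a frame $Q_k$ is at most

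$$\varepsilon(K'\varepsilon)^{2^k-1}\le\varepsilon\,2^{1-2^k}\le2^{-2^k}.$$

Summing the changes of frame gives $\|Q_k-Q\|\le2K'\varepsilon\le\kappa$.

Every rotation is a commutator, since $\operatorname{Rot}(u)=[\operatorname{Rot}(u/2),F]$ for a half-turn $F$ about an axis perpendicular to $u$. Lemma 10 thus provides equal-length words $\iota(\mathsf a),\iota(\mathsf b)$ whose values are at distance less than $\varepsilon$ from $QAQ^{-1},QBQ^{-1}$. Let $\mathcal U$ be the open set of tuples for which these two strict inequalities hold. For any tuple in $\mathcal U$, the values of $\iota\varphi^k(\mathsf a),\iota\varphi^k(\mathsf b)$ are obtained by applying $\Phi^k$ to this initial pair. Equation (4) follows. □

### A.3 Uniform hardness

*Proof of Theorem 4.* Since $s\times c$ is a unit vector, there is a rotation $Q$ with $Qe_1=s\times c$. Apply Proposition 3 with $\kappa=1/6$, and define

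$$w(Z)=\iota\varphi^k(u(Z)),\qquad k=\lceil3/\theta\rceil h+k_1.$$

We have $2^k\ge2^{k_1}n^3$, whereas $|u(Z)|=n^{O(1)}$ and $\varepsilon\ge2^{-O(n^3)}$. A sufficiently large constant $k_1$ therefore ensures $|u(Z)|\,2^{-2^k}\le\varepsilon/4$. For every tuple $(R'_\sigma)\in\mathcal U$, it follows that

$$\|R'(w(Z))-Q_kU(Z)Q_k^{-1}\|\le\varepsilon/4.$$

Now $c^{\mathsf T}s=0$, and

$$\zeta:=c^{\mathsf T}Q_k[e_1]_\times Q_k^{-1}s=(Q_ke_1)\cdot(s\times c)\ge5/6.$$

Equation (3) gives

$$\big|c^{\mathsf T}R'(w(Z))s-\varepsilon\zeta\,(2f(Z)-1)\big|\le7\varepsilon/12.$$

The integer $2f(Z)-1$ is nonzero, and it is positive exactly when $f(Z)>0$. The score has the same sign and has magnitude at least $\varepsilon/4$.

The length $T=\ell\lambda^k|u(Z)|$ is polynomial in $n$ and at least $n^{3/\theta}$. By Eq. (2), $O(n^3+\log T)=O(T^\theta)$ mantissa bits suffice.

To compute a token of $w(Z)$, divide its position by the constant $\ell$. The high bits of the quotient select a letter of $u(Z)$. Its low $k\log_2\lambda$ bits select a path through $\varphi^k$, which a finite automaton follows. The remainder selects a token within a block of $\iota$. These operations, and the reversal from product order to reading order, take $O(\log n)$ time. □

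### A.4 Classification

*Proof of Theorem 5.*

**Solvable groups.** By Proposition 1, $\Gamma$ is finite or preserves a line. Products in a fixed finite solvable group are computable in $\mathrm{ACC}^0\subseteq\mathrm{TC}^0$ (Barrington, 1989).

Suppose $\Gamma$ preserves the line through a unit vector $v$. Write $R_\sigma=\operatorname{Rot}(\beta_\sigma v)F^{i_\sigma}$, where $F$ is a fixed half-turn about a perpendicular axis and $i_\sigma\in\{0,1\}$. Move all copies of $F$ to the right. The product is then determined by their total parity and by one signed count for each token, where an occurrence is signed by the parity of the copies of $F$ to its left. These $O(\log T)$ bits are computable in $\mathrm{TC}^0$. A polynomial-size lookup table decides acceptance.

**The icosahedral group.** The language is regular and hence in $\mathrm{NC}^1$. Since $\Gamma$ acts irreducibly on $\mathbb R^3$, the function $g\mapsto c^{\mathsf T}gs$ sums to zero over $\Gamma$ and is not identically zero. Choose elements $g_-,g_+$ with negative and positive scores.

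Barrington's theorem gives, for any $\mathrm{NC}^1$ language, a polynomial-length program over $A_5$ with product $g_+g_-^{-1}$ on members and $I$ on nonmembers. Each factor depends on one input bit. Append $g_-$ on the right. Every element of $A_5$ is a commutator, so Lemma 10 with small enough $\varepsilon$ represents all its elements exactly by words of one length. Substituting these words gives a projection to $L$.

**Dense groups: hardness.** In the remaining case, $\Gamma$ is dense. Apply Proposition 3 with any $Q$ and $\kappa$, and take $\varepsilon$ from Proposition 2. Let $m=n^{O(1)}$ be a length that suffices to approximate every rotation within $\varepsilon/12$ by a word in $A,B$. Choose $k=O(\log n)$ with

$$(|u(Z)|+2m)\,2^{-2^k}\le\varepsilon/4.$$

Choose rotations $V,V'$ with $VQ_k^{-1}s=e_2$ and $V'^{\mathsf T}Q_k^{-1}c=e_3$. Approximate them within $\varepsilon/12$ by words $p,p'$ of length at most $m$. These words depend only on $n$ and the head.

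The score of $\iota\varphi^k(p'\,u(Z)\,p)$ is within $\varepsilon/4+\varepsilon/6$ of $e_3^{\mathsf T}U(Z)e_2$. By Eq. (3), it is within $3\varepsilon/4$ of $\varepsilon(2f(Z)-1)$. Hence it is positive exactly when $f(Z)>0$.

**Dense groups: membership.** We replace the real parameters by short rational ones at each length, a technique familiar from Koiran (1997). We use the following consequence of Basu & Roy (2010). Suppose a nonempty subset of $\mathbb R^q$ is defined by $N$ weak inequalities in integer polynomials of degree at most $d\ge2$ and coefficient bit length at most $\beta$. Then it contains a point of norm at most $2^{(\beta+\log N)d^{O(q)}}$.

Fix $T$. Treat the entries of $c$, $s$, and the matrices $R_\sigma$ as a vector $z$ of free variables. The score of $w\in\Sigma^T$ is a polynomial $p_w(z)$ of degree $T+2$, whose nonnegative integer coefficients sum to $3^{T+1}$. With one more variable $y$, impose

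$$y\ge1,\qquad y\,p_w(z)\ge1\quad(w\in L),\qquad p_w(z)\le0\quad(w\notin L).$$

The true parameters satisfy this system for large $y$. The number of variables is constant and $\log N=O(T)$. There is therefore a solution of norm at most $H=2^{T^{O(1)}}$, where we take $H$ to be a power of two. At this solution, accepted words have $p_w\ge1/H$ and rejected words have $p_w\le0$. Its matrices need not be rotations.

On the cube of radius $H+1$, each $p_w$ is Lipschitz in the maximum norm with constant $(T+2)3^{T+1}(H+1)^{T+1}$. Rounding the solution to a dyadic vector $\tilde z$ with $T^{O(1)}$ bits therefore changes every $p_w$ by less than $1/(3H)$. Thus

$$w\in L\iff2H\,p_w(\tilde z)-1>0.$$

Clear denominators and multiply the selected matrices in a balanced tree. Each integer constant is a signed sum of polynomially many powers of two with polynomially bounded exponents, and so has a polynomial-size arithmetic circuit of depth $O(\log T)$. This proves $L\in\mathrm{PNC}^1$. The statement about almost every head was shown after Proposition 1. □

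### A.5 Consequences

*Proof of Corollary 6.* (i) By Proposition 1, the only closed subgroup properly containing the icosahedral group is $\mathrm{SO}(3)$. The enlarged set of rotations therefore generates a dense subgroup. Up to a positive factor, the difference of the two classifier scores is $C^{\mathsf T}R(w)(v_g-v_{g^{-1}})$. The vector $v_g-v_{g^{-1}}$ is nonzero, and

$$C^{\mathsf T}(v_g-v_{g^{-1}})=C^{\mathsf T}\varrho(g)^{\mathsf T}C-C^{\mathsf T}\varrho(g)C=0.$$

Theorem 4 applies after normalization.

(ii) The product of the two matrices has trace $4/5$. This is not an algebraic integer, so the product has infinite order. The first matrix preserves only the line through $(1,1,1)$, and the second sends that vector to $(1/5,7/5,-1)$. The generated group is therefore dense, and Theorem 4 gives hardness. Multiplying each matrix by $5$ makes acceptance a positivity test for an integer matrix product, which is in uniform $\mathrm{PNC}^1$.

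(iii) The negatives of the three reflections are half-turns. The first two compose to a rotation about $e_3$ with cosine $-3/5$, which has infinite order. The third sends $e_3$ to $e_2$. The half-turns therefore generate a dense subgroup. The words of Theorem 4 have even length, so replacing the half-turns by the reflections leaves their scores unchanged. Membership follows as in (ii). □

*Proof of Corollary 7.* Assume $G$ is nontrivial, and let $\Delta=\min_{g\ne g'}\|v_g-v_{g'}\|$. With exact rotations and damping divided out, the correct classifier score exceeds all others by at least $\Delta^2/2$. Apply Proposition 3 with $Q=I$ and $\kappa=\Delta^2/32$.

Approximate each $\varrho(g)$ within $\kappa/T$ by a word $p_g$ in $A,B$, and pad these words to a common length $m=O(\log^4T)$. Choose the least $k$ with $m2^{-2^k}\le\kappa/T$. Then $2^k=O(\log T)$, so the codewords $\iota\varphi^k(p_g)$ have length $m\ell\lambda^k=\mathrm{polylog}(T)$.

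For every tuple in $\mathcal U$, the rotation accumulated after $t\le T$ codewords is within $2\kappa$ of $Q_k\varrho(g_t\cdots g_1)Q_k^{-1}$. It is therefore within $4\kappa$ of $\varrho(g_t\cdots g_1)$. Each classifier score changes by at most $4\kappa$, which leaves a margin of at least $\Delta^2/4$. The total input length is at most $T\,\mathrm{polylog}(T)$. By Eq. (2), $O(\log T)$ mantissa bits suffice, and $O(\log T)$ exponent bits accommodate the damping. □
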